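# Lipschitz-Robust Synthesis of One-Shot Timed I/O Systems: Race Circuits and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henzinger, Otop and Samanta showed how to check that a given timed I/O system is Lipschitz robust. We ask which specifications have a robust implementation at all. We use the timed Manhattan distance and consider *one-shot* specifications, which constrain the order of edges on wires that rise at most once. We first prove a universality theorem. Suppose that a specification is order-convex and is met by a continuous, time-invariant device with positive reaction time and a bounded memory window. Then it is also met by a robust circuit of AND gates, OR gates and delays. For specifications that encode colorless tasks, we deduce that robust realizability coincides with wait-free solvability, with no assumption on reaction time or memory. Hence robust synthesis is undecidable with three input wires, for timed transducers, asynchronous circuits and arbitrary systems alike. With two input wires, the existence of a device of the above kind is decidable. We also show that it is undecidable whether the relation of a discrete letter-to-letter transducer contains a robust total function, not necessarily causal or finite-state.

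## 1 Introduction

A timed I/O system is *Lipschitz robust* if the change in its output is bounded by a constant multiple of the change in its input. Henzinger, Otop and Samanta [8] introduced this notion for timed transducers and asynchronous sequential circuits (ASCs), and gave polynomial-space procedures for verifying it. When verification fails, a designer needs to know whether another design would succeed. The answer depends on how the specification treats races between inputs, as two examples show.

**Example 1.** Two clients may each raise a request wire, at times $x_1$ and $x_2$. If some client does, the system must raise the grant wires of a nonempty set of requesters and then raise a wire $\mathsf{done}$. The grants that precede $\mathsf{done}$ form its *report*. A robust solution raises grant $j$ at time $x_j+1$ and $\mathsf{done}$ at time $\min(x_1,x_2)+2$. If the report must name exactly one client, there is no robust solution, because the report has to jump as one request moves past the other. This is the classical arbiter problem.

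**Example 2.** Take three clients, and let the report name at most two requesters. Any race between two clients can be handled as in Example 1. Yet there is no robust solution. The lead times of the grants over $\mathsf{done}$ would define a continuous map from a triangle to its boundary that sends each side into itself, and no such map exists.

We study this phenomenon for *one-shot* systems, in which every wire rises at most once. A specification lists the allowed orders of edges, and may interleave inputs and outputs arbitrarily. It is *convex* if every order that lies between two allowed ones, in the sense of breaking ties, is allowed. A system is *windowed* if its output at time $t$ is a fixed function of the input during $[t-\beta,t-\alpha]$, for some $0<\alpha<\beta$. It may otherwise be an arbitrary analog device. A *race circuit* is a feedback-free ASC made of delays, AND gates and OR gates. Our results are the following.

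1. A convex specification is realized by a continuous windowed system iff it is realized by a race circuit. Race circuits are robust and are computed by timed transducers. Neither convexity nor the bound on memory can be dropped.
2. A specification that encodes a colorless task has a robust implementation, windowed or not, iff the task is wait-free solvable in read/write shared memory.
3. Robust synthesis is undecidable for convex specifications with three inputs. With two inputs, realizability by a continuous windowed system is decidable.
4. If a fixed deadline and a minimum lead time are added, the Lipschitz constant needed by a realizable specification has no computable bound.
5. It is undecidable whether the relation of a letter-to-letter transducer contains a robust total function, where arbitrary functions are allowed.

The first result is the technical core. In a race circuit, an earlier input never makes an output later. A continuous device has no such restriction, so race circuits cannot approximate its timing. We show that they can reproduce the order of its edges closely enough. The key idea is to run the device on a virtual clock that accelerates sharply after every input.

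Sec. 2 collects background. Sec. 3 and Sec. 4 define the models and the problem. Sec. 5 presents the universality theorem, and Sec. 6 its consequences for synthesis. Sec. 7 treats discrete transducers. The longer proofs are in the appendices.

**Related work.** Lipschitz robustness is studied as a verification problem in [7, 8], and a related notion for synchronous circuits in [2]. The robust synthesis procedures of [1, 16] work in discrete time and with other notions of robustness. Synthesis is known to be undecidable for hyperproperties [3] and for specifications given by one-clock timed automata [14]. Those results concern runs of unbounded length. Our specifications are finite sets of finite words and mention no clocks.

The continuity argument against arbiters appears in the work of Marino [17] and Lamport [13]. Lamport [12] asked which synchronization problems can be solved without an arbiter. Our first result answers a timed, one-shot version of that question, though not the original one. Friedrichs, Függer and Lenzen [4] characterize what clocked circuits can compute on metastable inputs. The functions computed by race circuits are min-max functions [6], and our name for them comes from race logic [15].

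The topological theory of wait-free computation is presented in [9, 11]. Its undecidability, by way of loop contractibility, is due to Gafni and Koutsoupias [5] and Herlihy and Rajsbaum [10]. We use their instances unchanged. To our knowledge, the universality theorem and the connection between this theory and Lipschitz robustness are new.

## 2 Preliminaries

### 2.1 Signals

**One-shot signals.** A one-shot signal on a finite set $P$ of wires is a vector $z\in[0,\infty]^P$. Wire $w$ is high at time $t$ iff $z_w\le t$, so $z_w=\infty$ means that it never rises. The *state* at time $t$ is the set of high wires. The *trace* of $z$ is the set of its states over all $t\in\mathbb R$. It is a chain of sets that starts with $\emptyset$, and its largest element is the *final state*. The trace records the order of edges, including ties.

**Timed Manhattan distance.** With the Hamming distance as mismatch penalty, the timed Manhattan distance of [8] over $[0,T]$ is
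$$d_T(z,z')=\sum_{w\in P}\bigl|\min(z_w,T)-\min(z'_w,T)\bigr|.$$
Any other finite metric on states changes it by a bounded factor.

**Notation.** We write $[s]_a^b=\min(\max(s,a),b)$. This operation, the order $\le$ and the addition of a scalar apply to vectors coordinatewise. The norm $\|\cdot\|$ is the maximum norm.

### 2.2 Colorless tasks

A *complex* $\mathcal O$ is a family of nonempty subsets of a finite vertex set, called *simplices*, that is closed under taking nonempty subsets. Its realization $|\mathcal O|$ is the set of probability vectors whose support is a simplex.

A *(colorless) task* $(\mathcal I,\mathcal O,\Delta)$ consists of two complexes and a monotone map $\Delta$ from simplices of $\mathcal I$ to subcomplexes of $\mathcal O$. Processes whose input values form $J\in\mathcal I$ must decide on values that form a simplex of $\Delta(J)$. A *carried map* is a continuous $g:|\mathcal I|\to|\mathcal O|$ with $g(p)\in|\Delta(\operatorname{supp}p)|$ for all $p$. If a carried map exists, simplicial approximation gives a piecewise linear one.

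**Theorem 3** ([9, Ch. 4], [11]). *Let the number of processes be at least the size of the largest simplex of $\mathcal I$. Then the task is wait-free solvable in read/write shared memory iff it has a carried map.*

A *loop task* is given by a complex $\mathcal O$ whose simplices have at most three vertices, and a simple closed edge path through three marked vertices $v_1,v_2,v_3$. Here $\mathcal I$ consists of all nonempty subsets of $\{1,2,3\}$. The complex $\Delta(\{j\})$ is the vertex $v_j$, the complex $\Delta(\{j,l\})$ is the arc from $v_j$ to $v_l$ that avoids the third marked vertex, and $\Delta(\{1,2,3\})=\mathcal O$.

**Theorem 4** ([5, 10]). *A loop task has a carried map iff its loop is contractible in $\mathcal O$. The uniform word problem for finitely presented groups reduces to this question, which is therefore $\Sigma^0_1$-hard.*

Requiring the loop to be simple loses nothing, since one can attach a triangulated annulus along any edge loop.

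## 3 Models of Timed I/O Systems

Fix input wires $I=\{1,\dots,m\}$ and a set $O$ of $n$ output wires.

### 3.1 One-shot systems

A *system* is a function $f:[0,\infty]^I\to[0,\infty]^O$. Its *run* on $x$ is the signal $(x,f(x))$, whose trace we denote by $\operatorname{tr}_f(x)$.

**Definition 5.** A system $f$ is *$K$-robust* if $d_T(f(x),f(x'))\le K\,d_T(x,x')$ for all $x,x'$ and all finite $T$. It is *robust* if it is $K$-robust for some $K$.

This is the definition of [8], applied at every horizon. Convergence in every $d_T$ is ordinary convergence in $[0,\infty]^P$, so robust systems are continuous.

**Definition 6.** A system is *windowed* if there are $0<\alpha<\beta$ and a function $F:[\alpha,\beta]^I\to2^O$ with $F(\alpha,\dots,\alpha)=\emptyset$ such that, on every input $x$, the set of outputs that are high at time $t$ is $F([t-x]_\alpha^\beta)$.

We call $t-x$ the vector of *ages*, and extend $F$ to all age vectors by clamping. A windowed system commutes with time shifts, so we may also give it inputs at negative times. Its final state depends only on the set of inputs that rise.

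### 3.2 Circuits

An ASC [8] consists of instantaneous Boolean logic and delay elements with positive integer delays, whose outputs are initially $0$. Every cycle passes through a delay element. We call an ASC *passive* if its logic maps the zero vector to the zero vector and its outputs depend only on the outputs of the delay elements.

**Definition 7.** A *race circuit* is a system in which each output time is a finite minimum of terms $\max_{j\in J}(x_j+c_j)$, where $\emptyset\ne J\subseteq I$ and the $c_j$ are positive integers. The empty minimum is $\infty$.

On rising edges, AND computes the maximum and OR the minimum. A race circuit is thus a passive ASC without feedback.

**Proposition 8.** *(i) A race circuit with delays at most $N$ is windowed and $n$-robust, and is computed by a timed transducer with $m$ clocks. As an ASC on arbitrary input signals, it is $nN$-robust.*

*(ii) A passive ASC that maps one-shot inputs to one-shot outputs agrees with a race circuit on these inputs.*

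## 4 Problem Statement

**Definition 9.** A *specification* is a set $S$ of traces over $I\cup O$. A system $f$ *realizes* $S$ if $\operatorname{tr}_f(x)\in S$ for all $x$. The specification is *convex* if $C\in S$ whenever $C^-\subseteq C\subseteq C^+$ for traces $C^-,C^+\in S$ with the same final state.

For each final state, a convex specification may forbid arbitrary combinations of states, and may demand that one of several combinations occur. For instance, "$p$ rises strictly before $q$", "$p$ rises no later than $q$" and "if $p$ rises, then so does $q$" are convex. So is every conjunction of convex specifications.

The *robust synthesis problem* for a class of systems asks whether a given specification is realized by a robust member of the class.

## 5 Universality of Race Circuits

**Theorem 10.** *For every continuous windowed system $f$ there is a race circuit $\mathcal C$ with the following property. For every input $x$ there are inputs $x^-,x^+$ such that*
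$$\operatorname{tr}_f(x^-)\subseteq\operatorname{tr}_{\mathcal C}(x)\subseteq\operatorname{tr}_f(x^+),$$
*and the three traces have the same final state.*

Together with Proposition 8, this gives the characterization.

**Corollary 11.** *For a convex specification $S$, the following are equivalent.*

1. *A continuous windowed system realizes $S$.*
2. *A robust windowed system realizes $S$.*
3. *A passive ASC realizes $S$.*
4. *A race circuit realizes $S$.*

We now construct $\mathcal C$. Traces are invariant under rescaling of time, so we assume $\alpha=1$. We put $W=\beta+2$ and $\langle v\rangle=[v]_0^W$.

**A virtual clock.** We define virtual time as a function $H(a)$ of the real ages $a$. When input $j$ arrived, the ages were $a-a_j$. Its *virtual age* is therefore
$$u_j(a)=\langle H(a)-H(a-a_j)\rangle .$$
The next lemma provides a clock under which any increase of the real ages, however uneven, looks almost like the passage of time on one fixed input $\zeta$.

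**Lemma 12 (Straightening).** *For every $\varepsilon>0$ there is a continuous nondecreasing $H:\mathbb R^I\to[0,\infty)$ with $H(0)=0$ such that:*

*(a) $H(a)$ and $u(a)$ depend only on $[a]_0^{2m+2}$, and $u_j(a)=W$ if $a_j\ge2$;*

*(b) for all $b\le a$ there is $\zeta\in\mathbb R^I$ with*
$$\|u(b)-\langle H(b)-\zeta\rangle\|\le\varepsilon\quad\text{and}\quad\|u(a)-\langle H(a)-\zeta\rangle\|\le\varepsilon .$$

The clock is a sum of $m$ ramps. The $k$-th ramp starts shortly after the $k$-th arrival and is far steeper than the earlier ones. Its starting time depends slightly on the earlier arrivals.

**Stable states.** A circuit knows ages only approximately, so it should rely only on values of $F$ that survive small errors. Define the pseudometric
$$\operatorname{dist}(v,v')=\bigl\|[v]_0^{W-1}-[v']_0^{W-1}\bigr\|.$$
Call $v$ *$r$-stable* if $F(v')=F(v)$ whenever $\operatorname{dist}(v,v')\le r$.

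**Lemma 13.** *(i) For every $R\in(0,1]$ there is $r>0$ such that, for every age vector $v$, some $v-s$ with $s\in[0,R]$ is $r$-stable.*

*(ii) There is $\eta>0$ with the following property. For every input $\xi$ there is an input $\xi^-$, with the same rising wires, such that every state in $\operatorname{tr}_f(\xi^-)$ lasts at least $\eta$ in the run of $f$ on $\xi$.*

Waiting for a stable state may postpone an output past an input. To explain the resulting order by a run of $f$, we must move that input, which disturbs later outputs. We therefore demand more stability as more inputs arrive.

Put $R_m=\min(\eta/4,1/8)$. For $k=m,\dots,0$, choose $r_k\in(0,R_k]$ such that Lemma 13(i) holds for $R=R_k$ and $r=2r_k$, and put $R_{k-1}=r_k/2$. Call $v$ *safe* if it is $r_{\kappa(v)}$-stable, where $\kappa(v)=|\{j:v_j>1/2\}|$.

**The circuit.** Apply Lemma 12 with $\varepsilon=r_0/8$. Choose a mesh $h$ that divides $2m+2$ and is so small that $\|a-b\|\le h$ implies $\|u(a)-u(b)\|\le\varepsilon$. Let $\mathbb G=\{0,h,\dots,2m+2\}^I$. On input $x$, the set of outputs of $\mathcal C$ that are high at time $t$ is
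$$G(t)=\bigcup\bigl\{F(u(b)) : b\in\mathbb G,\ b\le[t-x]_0^{2m+2},\ u(b)\text{ safe}\bigr\}.\tag{1}$$
The inequality in (1) says that $x_j+b_j\le t$ for all $j$ with $b_j>0$, and the point $b=0$ contributes nothing. So $\mathcal C$ is a race circuit once $h$ is taken as the unit of time.

For a fixed input $x$, define the virtual time, the virtual input and the number of earlier virtual arrivals by
$$\varphi(t)=H(t-x),\qquad \xi_j=\varphi(x_j),\qquad \nu(\tau)=|\{j:\xi_j<\tau\}|,$$
where $\xi_j=\infty$ if $x_j=\infty$. Then $u(t-x)=\langle\varphi(t)-\xi\rangle$. The union (1) involves states from many different runs of $f$. Nevertheless, it is always a recent state of the run on $\xi$.

**Lemma 14 (Tracking).** *For every $t$ there are a time $\tau\in[\varphi(t)-R_{\nu(\varphi(t))},\ \varphi(t)]$ and a safe vector $v$ such that $\operatorname{dist}(v,\tau-\xi)\le2\varepsilon$ and $G(t)=F(v)=F(\tau-\xi)$.*

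The left inclusion of Theorem 10 follows because the circuit cannot miss a long-lasting state. The right inclusion follows by moving each virtual input to the time $\tau$ that the circuit was tracking when the input arrived. Appendix B gives the details.

## 6 Robust Synthesis of Timed I/O Systems

**Tasks as specifications.** Let $\mathcal T=(\mathcal I,\mathcal O,\Delta)$ be a task, and let $V$ be the vertex set of $\mathcal O$. Take one input wire for each vertex of $\mathcal I$, and output wires $V\cup\{\mathsf{done}\}$. The *report* of a run is the set of $v\in V$ that rise strictly before $\mathsf{done}$. The specification $S_{\mathcal T}$ says:

> If the set $J$ of inputs that rise is a simplex of $\mathcal I$, then $\mathsf{done}$ rises and the report is a simplex of $\Delta(J)$.

The report consists of the vertices that occur in states without $\mathsf{done}$, so it grows with the trace. Hence $S_{\mathcal T}$ is convex. Examples 1 and 2 are of this form.

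**Theorem 15.** *For a task $\mathcal T$, the following are equivalent.*

1. *A continuous system realizes $S_{\mathcal T}$.*
2. *A robust system realizes $S_{\mathcal T}$.*
3. *A race circuit realizes $S_{\mathcal T}$.*
4. *$\mathcal T$ has a carried map, that is, it is wait-free solvable in the sense of Theorem 3.*

*Proof.* We have already seen that (3) implies (2), and that (2) implies (1).

Suppose that a continuous $f$ realizes $S_{\mathcal T}$. For $p\in|\mathcal I|$, put $x_j=1/p_j\in[0,\infty]$ and $y=f(x)$. The inputs that rise form $\operatorname{supp}p$, so $y_{\mathsf{done}}$ is finite. The numbers $\max(y_{\mathsf{done}}-y_v,0)$ depend continuously on $p$ and are positive exactly on the report. Dividing them by their sum gives a carried map.

Now let $g$ be a carried map. By Tietze's theorem, each coordinate $g_v$ extends to a continuous function from all probability vectors on $I$ to $[0,1]$. Define a system as follows. If no input rises, no output does. Otherwise let $t_0=\min_jx_j$, let $p$ be the probability vector proportional to $\max(t_0+1-x,0)$, and put
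$$y_{\mathsf{done}}=t_0+3,\qquad y_v=t_0+3-g_v(p).\tag{2}$$
This system is continuous. It realizes $S_{\mathcal T}$ because $\operatorname{supp}p\subseteq J$ and $\Delta$ is monotone.

It is also windowed, with $\alpha=1$ and $\beta=3$. Indeed, no output is high while the largest age is below $2$, and all are high once it reaches $3$. In between, only inputs of age above $1$ contribute to $p$. Corollary 11 now gives (3). ∎

**Theorem 16.** *Let $\mathfrak K$ be any class of continuous systems that contains the race circuits. It is undecidable whether a given convex specification with three inputs is realized by a member of $\mathfrak K$. For the four classes in Corollary 11, the problem is $\Sigma^0_1$-complete.*

*Proof.* Theorems 4 and 15 give $\Sigma^0_1$-hardness. For the upper bound, enumerate race circuits. For each set of rising inputs, the correctness of a given circuit is a sentence of linear real arithmetic. ∎

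Theorem 16 covers robust timed transducers, robust ASCs with integer or real delays, and arbitrary robust systems. It also covers the prescribed constant $K=n$. The difficulty comes from robustness alone: for every loop task, a discontinuous timed transducer can report $v_j$ for the first input $j$, breaking ties by index.

**Proposition 17.** *For specifications with two inputs, realizability by a continuous windowed system is decidable.*

A race circuit keeps its constant at most $n$ by responding slowly. A deadline removes this option. For a loop task $\mathcal T$, call a system *prompt* if it realizes $S_{\mathcal T}$ and, whenever some input rises,
$$y_{\mathsf{done}}\le\min_jx_j+3\qquad\text{and}\qquad\min_{v\in V}y_v\le y_{\mathsf{done}}-\tfrac13 .$$

**Proposition 18.** *Every loop task with a carried map has a robust prompt system. There is no computable function $K(\cdot)$ on loop tasks such that every such task $\mathcal T$ has a $K(\mathcal T)$-robust prompt system.*

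**Remark 19.** Corollary 11 needs both convexity and bounded memory.

*Convexity.* Take two inputs and three outputs. If both inputs rise, all outputs must rise: simultaneously if the inputs are simultaneous, and at three distinct times otherwise. A robust windowed solution is
$$y_k=\max(x_1,x_2)+1+k\min(|x_1-x_2|,1),\qquad k=0,1,2.$$
If a race circuit raises all outputs at time $c$ on input $(0,0)$, then on input $(0,\frac12)$ it can use only the times $c$ and $c+\frac12$.

*Memory.* Take three inputs and two copies of the report wires for the path $a-b-c-d$. The first report is due if input 1 or 2 rises. It must be $\{a\}$ if input 2 never rises, and $\{d\}$ if input 1 never rises. The second copy stays low until all three inputs are high, and must then report. Reports are nonempty, and their union must be a vertex or an edge.

This specification is convex. A robust solution uses (2) on inputs 1 and 2 with a piecewise linear $g$, and repeats the same lead times before $\max_jx_j+3$. For large $L$, a windowed system gives the first reports $\{a\}$ and $\{d\}$ on inputs $(0,L,2L)$ and $(L,0,2L)$, respectively. It gives the same second report on both, so it violates the specification.

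Theorem 10 makes no claim about wires that switch repeatedly or about devices with zero reaction time. We leave these cases open.

## 7 Robust Selections of Discrete Transducers

The same obstruction appears in discrete time when the whole input may be read before answering. The Manhattan distance $d_M$ of two words counts the positions where they differ, after padding the shorter word with an end marker [7]. A *robust selection* of a relation on words is a total function $\sigma$ contained in the relation such that, for some $K$, we have $d_M(\sigma(s),\sigma(s'))\le K\,d_M(s,s')$ for all $s,s'$.

For a loop task, subdivide the triangle $|\mathcal I|$ regularly into $\ell^2$ triangles. An *$\ell$-labeling* assigns a vertex of $\mathcal O$ to each grid point, such that the labels of every small vertex, edge or triangle inside the face $J$ form a simplex of $\Delta(J)$. An $\ell$-labeling extends linearly to a carried map.

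**Theorem 20.** *It is undecidable whether the relation of a given nondeterministic letter-to-letter transducer, with three input letters and total domain, has a robust selection.*

*Proof.* Given a loop task, relate $s\in\{1,2,3\}^+$ to every word over $V$ of the same length whose letters form a simplex of $\Delta(J)$, where $J$ is the set of letters of $s$. Relate the empty word to itself. A transducer checks this by remembering both sets of letters. By Theorem 4, it suffices to show that a robust selection exists iff a carried map does.

Let $\sigma$ be a selection with constant $K$, and let $\ell>6K$. Label the grid point $(e_1,e_2,e_3)/\ell$ with a most frequent letter of $\sigma(1^{e_1}2^{e_2}3^{e_3})$. That letter occurs at least $\ell/3>2K$ times. The input words of adjacent grid points differ in at most two positions, so the letter also occurs in the outputs for all adjacent points. Hence the labels of a small simplex all occur in the output for any one of its vertices. This gives an $\ell$-labeling.

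Conversely, let $g$ be a piecewise linear carried map, and let $V=\{1,\dots,q\}$. For an input of length $\ell\ge1$ with vector of letter counts $e$, put
$$P_v(e)=\ell\sum_{v'\le v}g_{v'}(e/\ell),\qquad P_v(0)=0.$$
Output the sorted word with $\lfloor P_v\rfloor-\lfloor P_{v-1}\rfloor$ copies of $v$. It has length $\ell$ and uses only letters in the support of $g(e/\ell)$.

Each $P_v$ is Lipschitz in $e$, with a common constant $L$. Two inputs at distance $D\ge1$ satisfy $\|e-e'\|\le D$. Their outputs are therefore at distance at most
$$\sum_v\bigl|\lfloor P_v(e)\rfloor-\lfloor P_v(e')\rfloor\bigr|\le q(L+1)D.\qquad∎$$

## A Proofs from Section 3

**Proof of Proposition 8.** (i) Take $\alpha=1/2$ and $\beta=N$ for the window. For each output time $y_i$, the value $\min(y_i,T)$ is a function of $\min(x,T)$ that is 1-Lipschitz in the maximum norm. This gives $n$-robustness.

A timed transducer resets clock $j$ when input $j$ rises. It records in its location the integer values up to $N$ that the clock has reached since then, and emits each output edge when one of its terms is completed.

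On arbitrary signals, the outputs can differ at time $t$ only if the inputs differ at one of $t-1,\dots,t-N$. Integrating gives the constant $nN$.

(ii) Unfolding the circuit shows that its output at time $t$ is determined by the input samples at $t-1,t-2,\dots$. Initial zero samples leave a passive circuit in its initial state. On one-shot inputs the output is therefore $Q(c)$, where $c_j=\max(\lfloor t-x_j\rfloor,0)$, for a function $Q:\mathbb N^I\to2^O$ with $Q(0)=\emptyset$.

Fix $c$ and $j$. Choose $x$ and $t$ with $t-x_j=c_j+1$ and $t-x_l=c_l+\frac12$ for $l\ne j$. At time $t$, the argument of $Q$ changes from $c$ by an increment of coordinate $j$. Outputs never fall, so $Q$ is monotone. By Dickson's lemma, each set $\{c:i\in Q(c)\}$ has finitely many minimal elements. They give the terms of output $i$. ∎

## B Proofs from Section 5

**Proof of Lemma 12.** Put $\delta=\varepsilon/2$ and $\lambda=\delta/(W+\delta)$. Write $c_{(1)}\ge\dots\ge c_{(m)}$ for the sorted coordinates of $c$. We define $H=H_1+\dots+H_m$ by induction.

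Let $L_0=1$. For $k\ge1$, let $L_k\ge L_{k-1}$ be a Lipschitz constant of $H_1+\dots+H_k$, where
$$A_k=\min(1,\delta/L_{k-1}),\qquad e_k=\frac{A_k}{2k^2},\qquad M_k=\max\Bigl(W,\frac{L_{k-1}}{\lambda e_k}\Bigr),$$
$$H_k(c)=\Bigl\langle M_k\Bigl(c_{(k)}-A_k+e_k\sum_{l<k}\min(c_{(l)},2k)\Bigr)\Bigr\rangle .$$
The function $H_k$ is continuous, piecewise linear and nondecreasing. Moreover,
$$H_k(c)=0\ \text{ if }c_{(k)}\le0,\qquad H_k(c)>0\ \text{ if }c_{(k)}>A_k,\qquad H_k(c)=W\ \text{ if }c_{(k)}\ge2.\tag{3}$$
Hence $H_k$ depends only on the $k$ largest coordinates, clamped to $[0,2k]$.

Fix $j$, and put $X(c)=H(c-c_j)$ and $w=H-X$, so that $u_j=\langle w\rangle$. If $c_j\le0$, then $w(c)\le0$. If $c_j>0$ and $j$ has rank $\rho$ in a sorting of $c$, then (3) and monotonicity give
$$X(c)=\sum_{k<\rho}H_k(c-c_j),\qquad w(c)\ge\sum_{k\ge\rho}H_k(c).\tag{4}$$

*Part (a).* We have $u_j(c)=0$ if $c_j\le0$. By (3) and (4), $u_j(c)=W$ if $c_j\ge2$. For $0<c_j<2$, both $[c]_0^{2m}$ and $[c-c_j]_0^{2m}$ are determined by $[c]_0^{2m+2}$.

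*Part (b).* Let $d=a-b\ge0$. Regard all functions as functions of $s\in[0,1]$ through $c=b+sd$. They are piecewise linear in $s$. We claim that, apart from finitely many breakpoints,
$$\delta<w<W\quad\Longrightarrow\quad|X'|\le\lambda H'.\tag{5}$$

Consider such a point, fix a sorting that is valid near it, and let $\rho$ be the rank of $j$. Since $0<w<W$, we have $0<c_j<2$, and $H_k(c)<W$ for all $k\ge\rho$ by (4).

Suppose that all these $H_k(c)$ vanish. Then $c_j\le A_\rho$ by (3), and
$$w=\sum_{k<\rho}\bigl(H_k(c)-H_k(c-c_j)\bigr)\le L_{\rho-1}A_\rho\le\delta,$$
a contradiction. So $0<H_k(c)<W$ for some $k\ge\rho$.

Let $\mu$ be the largest $d_l$ among the inputs $l$ of rank at most $\rho$ with $c_l<2\rho$. Input $j$ is one of them. Each of these inputs enters $H_k$ with slope at least $M_ke_k$. Therefore
$$H'\ge M_ke_k\mu\ge L_{\rho-1}\mu/\lambda .$$
By (4), $X$ is an $L_{\rho-1}$-Lipschitz function of the numbers $\min(c_l-c_j,2\rho-2)$, for $l$ of rank below $\rho$. If $c_l\ge2\rho$, this number is locally constant because $c_j<2$. Otherwise it changes at rate at most $|d_l-d_j|\le\mu$. Thus $|X'|\le L_{\rho-1}\mu$, which proves (5).

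Let $E=\{s:\delta<w<W\}$. On $E$, (5) gives
$$w'\ge(1-\lambda)H'\ge0\qquad\text{and}\qquad|X'|\le\frac{\lambda}{1-\lambda}\,w'.$$
So $w$ never decreases inside the band $(\delta,W)$.

If $E$ is empty, then either $w\le\delta$ throughout or $w\ge W$ throughout. Take $\zeta_j=H(a)$ in the first case and $\zeta_j=-W$ in the second.

Otherwise $E$ is an interval, with $w\le\delta$ before it and $w\ge W$ after it. On the closure of $E$, the function $X$ varies by at most $\lambda W/(1-\lambda)=\delta$. Let $\zeta_j$ be any of its values there. Then $|H-\zeta_j-w|\le\delta$ on the closure of $E$. As $H$ is nondecreasing, $H-\zeta_j\le2\delta$ before $E$, and $H-\zeta_j\ge W-\delta$ after $E$.

In every case $|\langle w\rangle-\langle H-\zeta_j\rangle|\le2\delta=\varepsilon$ on all of $[0,1]$, and in particular at both ends. ∎

In the remaining proofs we use the identity
$$[v-s]_0^{W-1}=[\langle v\rangle-s]_0^{W-1}\qquad(0\le s\le1).\tag{6}$$

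**Proof of Lemma 13.** (i) By (6), we may assume that $v\in[0,W]^I$. Choose $s\in(0,R)$ such that, on input $-v$, no output rises exactly at time $-s$. By continuity of $f$, the function $F$ is constant on a norm ball of some radius $2r_v\le1$ around $v-s$. Since $F$ ignores changes below $1$ and above $W-2$, the vector $v-s$ is $2r_v$-stable. Hence $v'-s$ is $r_v$-stable whenever $\|v'-v\|<r_v$. Finitely many of these neighborhoods cover the cube. Take the least of their radii.

(ii) Fix the set of rising inputs, which we may assume to be nonempty. If two consecutive arrivals are more than $W$ apart, shrinking their gap to $W$ preserves the trace and lengthens no state. After a shift, we may therefore assume that all finite arrival times lie in the compact interval $[0,mW]$.

Consider one such input $\xi^-$. Every state of its run lasts for a positive time. By continuity, all these states last at least some fixed positive time on every input in a neighborhood of $\xi^-$. Take a finite subcover, and let $\eta$ be the least of the corresponding bounds. ∎

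**Proof of Lemma 14.** Put $a=[t-x]_0^{2m+2}$ and $k=\nu(\varphi(t))$. By the choice of $r_k$, there is $\tau_0\in[\varphi(t)-R_k,\varphi(t)]$ such that $\tau_0-\xi$ is $2r_k$-stable.

*The state at $\tau_0$ contributes to (1).* The function $\varphi$ is continuous and vanishes before the first arrival. So $\varphi(t_0)=\max(\tau_0,0)$ for some $t_0\le t$. Since $\xi\ge0$, we have $u(t_0-x)=\langle\tau_0-\xi\rangle$. Round $[t_0-x]_0^{2m+2}$ down to $b_0\in\mathbb G$. Then $b_0\le a$ and $\operatorname{dist}(u(b_0),\tau_0-\xi)\le\varepsilon$. It follows that $u(b_0)$ is $r_k$-stable and that $\kappa(u(b_0))\le k$. Thus $u(b_0)$ is safe, and $F(u(b_0))=F(\tau_0-\xi)$.

*The other contributions.* Let $b\le a$ be a grid point with $u(b)$ safe, and take $\zeta$ from Lemma 12(b). Safety gives $F(u(b))=F(H(b)-\zeta)$. Also $\|\langle\varphi(t)-\xi\rangle-\langle\varphi(t)-\zeta\rangle\|\le\varepsilon$, so (6) gives
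$$\operatorname{dist}(\tau-\xi,\tau-\zeta)\le\varepsilon\qquad\text{for all }\tau\in[\tau_0,\varphi(t)].$$

If $H(b)\le\tau_0$, we use the fact that outputs never fall in the run on $\zeta$:
$$F(u(b))\subseteq F(\tau_0-\zeta)=F(\tau_0-\xi).$$
Otherwise $\tau=H(b)$ lies in $(\tau_0,\varphi(t)]$ and $\operatorname{dist}(u(b),\tau-\xi)\le2\varepsilon$. By safety, $F(u(b))=F(\tau-\xi)$.

The sets $F(\tau-\xi)$ increase with $\tau$. If the second case occurs, the union (1) is therefore attained at a point $b$ with the largest $H(b)$, and we take $\tau=H(b)$ and $v=u(b)$. If it does not occur, we take $\tau=\tau_0$ and $v=u(b_0)$. ∎

**Proof of Theorem 10.** Fix an input $x$. If no input rises, all traces equal $\{\emptyset\}$, so assume that one does.

*Final states.* For large $t$, Lemma 12(a) gives $\varphi(t)-\xi_j\ge W$ for every rising input $j$. By Lemma 14, $G(t)$ is then the final output set of $f$ for this set of inputs. The inputs $x^-$ and $x^+$ below have the same rising wires as $x$, so the three final states agree.

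*The left inclusion.* Let $x^-$ be the input $\xi^-$ of Lemma 13(ii). Consider a state of $\operatorname{tr}_f(x^-)$ other than the first and the last. In the run on $\xi$, it occupies an interval of length at least $\eta$. The midpoint $\tau^*$ of this interval lies between $0$ and the last virtual arrival plus $\beta$. Hence $\tau^*=\varphi(t)$ for some $t$.

No $\xi_j$ equals $\tau^*$, and $\varphi$ is nondecreasing. So $x_j\le t$ iff $\xi_j\le\tau^*$. Since $R_m<\eta/2$, Lemma 14 gives $G(t)=F(\tau^*-\xi)$. The run of $\mathcal C$ is therefore in the given state at time $t$.

*The right inclusion.* Let $t_1<\dots<t_p$ be the times at which some wire rises in the run of $\mathcal C$. Take $(\tau_i,v_i)$ from Lemma 14 for $t_i$.

We may assume that $\tau_1\le\dots\le\tau_p$. Indeed, if $\tau_i<\tau_{i-1}$, then
$$G(t_i)=F(\tau_i-\xi)\subseteq F(\tau_{i-1}-\xi)=G(t_{i-1})\subseteq G(t_i).$$
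As $\tau_i<\tau_{i-1}\le\varphi(t_i)$, the pair $(\tau_{i-1},v_{i-1})$ also satisfies Lemma 14 for $t_i$, and we use it instead.

Put $\sigma_i=\tau_i+i\varepsilon/p$, a strictly increasing sequence. Define $\xi^+_j=\sigma_i$ if $x_j=t_i$, and $\xi^+_j=\infty$ if $x_j=\infty$. The inputs that are high at time $\sigma_i$ under $\xi^+$ are exactly those that are high at time $t_i$ under $x$. For every rising input $j$,
$$|\xi_j^+-\xi_j|\le R_{\nu(\xi_j)}+\varepsilon .$$

It remains to show that $F(\sigma_i-\xi^+)=F(v_i)$. Let $k=\kappa(v_i)$, and compare the two vectors in each coordinate $j$.

- Suppose that $\tau_i-\xi_j\le3/4$. Then both coordinates are at most $3/4+R_m+2\varepsilon<1$, so $F$ does not distinguish them.
- Suppose that $\tau_i-\xi_j>3/4$. Then every input $l$ with $\xi_l\le\xi_j$, including $j$ itself, is counted in $\kappa(v_i)$. Hence $\nu(\xi_j)\le k-1$. After clamping to $[0,W-1]$, the two coordinates differ by at most $R_{k-1}+4\varepsilon=r_k/2+r_0/2\le r_k$.

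Since $v_i$ is $r_k$-stable, $F(\sigma_i-\xi^+)=F(v_i)=G(t_i)$. Thus every state of $\operatorname{tr}_{\mathcal C}(x)$ occurs in the run of $f$ on $\xi^+$. A shift of $\xi^+$ to nonnegative times gives $x^+$. ∎

## C Proofs from Section 6

**Proof of Proposition 17.** Let $f$ be a continuous windowed system with two inputs. It has two *solo runs*, in which only one input rises. Up to a shift, a run in which both rise depends only on the gap $\gamma=x_2-x_1$, and all such runs have the same final state. Until time $\alpha$ after the later input, the outputs are those of the earlier input's solo run.

Call $\gamma$ *critical* if $\gamma=0$ or the later input coincides with an output edge of that solo run. Let $Z_\gamma$ be the set of outputs with such an edge. The critical points divide $\mathbb R$ into finitely many *cells*, which are points and open intervals.

The *tail* of a run is the ordered partition, by rising time, of the outputs that rise strictly after the later input. Given the solo traces, the cell and the tail determine the trace. Call a tail *admissible* in a cell if this trace belongs to $S$ and has the common final state. Call two admissible tails *adjacent* if one refines the other.

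If $f$ realizes $S$, it yields the following finite data.

1. Two solo traces in $S$, in which outputs rise strictly after the input, and a common final state that contains both of their final states.
2. An admissible tail $\pi_\gamma$ at each critical point $\gamma$.
3. For each critical $\gamma$ and each neighboring open cell, an admissible tail in that cell. It consists of a refinement of $\pi_\gamma$, preceded by the block $Z_\gamma$ if the cell lies between $0$ and $\gamma$.
4. For each bounded open cell, a path of adjacent admissible tails between its two tails from item 3.

Indeed, continuity preserves strict orders locally, and $\alpha>0$ keeps $Z_\gamma$ at its solo time near $\gamma$. This gives item 3. Within an open cell, the tails near any gap refine the tail at that gap, so connectedness gives item 4.

Conversely, suppose that such data exist. Fix edge times for the solo traces. We describe the other runs by the positive offsets of the tail outputs from the later input.

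At a critical point $\gamma$, choose offsets with tail $\pi_\gamma$. On small one-sided neighborhoods, perturb them linearly to obtain the tails of item 3, keeping $Z_\gamma$ at its solo time. Across the rest of a bounded cell, interpolate linearly through offset vectors that follow the path of item 4. Between two vectors with adjacent tails, only those two tails occur. On the rest of an unbounded cell, keep the offsets constant.

The resulting system is continuous and realizes $S$. Apart from the blocks kept at their solo times, all offsets are bounded away from $0$. The system therefore follows the solo run for a fixed positive time after the later input. The offsets are also bounded, and constant for large gaps of either sign. Hence the system is windowed.

The existence of the data can be checked by finite search. ∎

**Proof of Proposition 18.** Use (2) with a piecewise linear carried map $g$. Some coordinate of $g(p)$ is at least $1/3$, so the system is prompt. Its output times are Lipschitz on finite inputs, and $\min(y,T)$ depends only on $\min(x,T)$. Hence it is robust.

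Now let $f$ be any $K$-robust prompt system. For $p\in|\mathcal I|$, put
$$x_j=3\Bigl(1-\frac{p_j}{\max_lp_l}\Bigr),\qquad y=f(x).$$
Then $\min_jx_j=0$ and $y_{\mathsf{done}}\le3$. Define $g(p)$ by normalizing the numbers $\max(y_{\mathsf{done}}-y_v,0)$, whose sum is at least $1/3$.

If $p_j=0$, then $x_j=3$. By robustness at horizon $3$, replacing these $x_j$ by $\infty$ does not change $\min(y,3)$, and hence does not change the report. So $g$ is a carried map.

All denominators above are at least $1/3$. Thus $g$ is $cK$-Lipschitz for an absolute constant $c$. Take $\ell>3cK$, and label each grid point $p$ by a largest coordinate of $g(p)$. This coordinate is at least $1/3$, so it remains positive at adjacent grid points. The result is an $\ell$-labeling in the sense of Section 7.

If $K(\cdot)$ were computable, we could decide the existence of a carried map by searching for an $\ell$-labeling for a single $\ell>3cK(\mathcal T)$. This contradicts Theorem 4. ∎
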